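\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Exponential Consensus of Undirected Time-varying Multi-agent
Systems from the Peano--Baker Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson, Shi and Trumpf showed that a continuous-time consensus system with
symmetric, nonnegative and bounded weights converges exponentially, uniformly
in the initial time, exactly when its graph is jointly $(\delta,T)$-connected.
We give a short, self-contained proof. After a scalar shift, the first-order
term of the Peano--Baker series already yields a strict contraction, and all
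other terms can be bounded trivially. The converse follows by completing a
square. The same estimates give their state reconstruction and robust consensus
theorems. For bounded signed weights with a positive semi-definite Laplacian, we
obtain a spectral criterion for exponential consensus, and show by example that
joint connectivity is then not sufficient.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A basic question about consensus algorithms \cite{JLM,OSM} is how much
connectivity a changing network needs for its nodes to agree. For undirected
networks with bounded weights in continuous time, Anderson, Shi and Trumpf
\cite{AST} characterized exponential agreement by a condition on the time
integrals of the weights. Their proof reduces the problem to Anderson's
stability theorem for adaptive identification \cite{Anderson}, which in turn
rests on the theory of uniform complete observability.

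The difficulty is that the hypothesis concerns the integral of the Laplacian,
whereas the flow is not the exponential of that integral. Existing arguments
bridge this gap by comparing two observability Gramians \cite{Anderson}, by
bounding the drift of a trajectory in terms of its dissipated energy \cite{NA},
by designing a strict Lyapunov function \cite{BF}, or by following the extreme
states through successive time windows \cite{Moreau}.

In this paper we avoid these steps. The integrated Laplacian appears in the
first-order term of the series for the transition matrix. Once the system is
shifted by a multiple of the identity, the triangle inequality applied to this
series proves contraction over a single window, however long the window is.

\subsection{The Model}

Let $\mathbf V=\{1,\dots,N\}$ with $N\ge2$. The node states $x_i(t)\in\mathbb R$
obey
\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad i\in\mathbf V.
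\end{equation}
Solutions are locally absolutely continuous and satisfy (\ref{sys}) almost
everywhere. The following hypothesis is in force throughout.

\medskip
\noindent{\bf Weights Assumption.} The functions $a_{ij}=a_{ji}$ are measurable
on $[0,\infty)$, and there is $A^\ast>0$ with $|a_{ij}(t)|\le A^\ast$ for all
$i\neq j$ and almost all $t$.
\medskip

This covers the regulated weights of \cite{AST}. The weights are nonnegative,
except where we discuss signed networks. We write $\mathbf G_t$ for the graph
with weights $a_{ij}(t)$, and $L(t)$ for its Laplacian. Thus (\ref{sys}) reads
$\dot x=-L(t)x$, the matrix $L(t)$ is symmetric, $L(t)\one=0$, and
\begin{equation}\label{form}
v\T L(t)v=\sum_{i<j}a_{ij}(t)(v_i-v_j)^2 .
\end{equation}
The average $x_{\rm ave}=\one\T x/N$ is constant along (\ref{sys}). We denote
the Euclidean norm and its operator norm by $\|\cdot\|$.

\begin{definition}
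Given $\delta,T>0$, the graph $\{\mathbf G_t\}_{t\ge0}$ is \emph{jointly
$(\delta,T)$-connected} if, for every $s\ge0$, the pairs $\{i,j\}$ with
$\int_s^{s+T}a_{ij}(t)\,dt\ge\delta$ are the edges of a connected graph on
$\mathbf V$.
\end{definition}

\begin{definition}\label{def-exp}
System (\ref{sys}) achieves \emph{exponential consensus} if there are
$\alpha,\beta>0$ such that every solution satisfies
\[
|x_i(t)-x_{\rm ave}|\le\beta e^{-\alpha(t-t_0)}\|x(t_0)-x_{\rm ave}\one\|
\qquad(i\in\mathbf V,\ t\ge t_0\ge0).
\]
\end{definition}

As in \cite{AST}, the constants do not depend on $t_0$.

\subsection{Main Results}

Our aim is a simple proof of Theorem 1 of \cite{AST}, which we state with
explicit constants.

\begin{theorem}\label{thm1}
With nonnegative weights, system (\ref{sys}) achieves exponential consensus if
and only if $\{\mathbf G_t\}_{t\ge0}$ is jointly $(\delta,T)$-connected for some
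$\delta,T>0$. In that case one may take $\alpha=\varepsilon/T$ and
$\beta=e^{\varepsilon}$, where $\varepsilon=\delta N^{-3}e^{-NA^\ast T}$.
\end{theorem}

Their state reconstruction theorem becomes a consequence of convergence.

\begin{theorem}\label{thm2}
Let the weights be nonnegative and known, and let $\{\mathbf G_t\}_{t\ge0}$ be
jointly $(\delta,T)$-connected. Then $x(s)-x_{\rm ave}\one$ can be recovered from
the differences $x_j(t)-x_i(t)$ on the edges with $a_{ij}(t)>0$, observed for
$t\in[s,s+T]$. The recovery is uniform: the observability Gramian on
$\one^\perp$ lies between $\frac\varepsilon2I$ and $\frac12I$ for every $s\ge0$,
with $\varepsilon$ as in Theorem \ref{thm1}.
\end{theorem}

\subsection{Generalizations}

\subsubsection{Robust Consensus}

Add a piecewise continuous disturbance $w$ to the dynamics:
\begin{equation}\label{noisy}
\dot x=-L(t)x+w(t).
\end{equation}

\begin{definition}
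System (\ref{noisy}) achieves \emph{$\ast$-bounded robust consensus} if for all
$\zeta>0$ and $B_0\ge0$ there is $C(\zeta,B_0)>0$ with the following property.
Whenever $\int_s^{s+\zeta}\|w\|^2dt\le B_0$ for all $s\ge0$ and the entries of
$x(t_0)$ are equal, we have $|x_i(t)-x_{\rm ave}(t)|\le C(\zeta,B_0)$ for all
$i\in\mathbf V$ and $t\ge t_0$.
\end{definition}

The next statement is Theorem 3 of \cite{AST}.

\begin{theorem}\label{thm3}
With nonnegative weights, system (\ref{noisy}) achieves $\ast$-bounded robust
consensus if and only if $\{\mathbf G_t\}_{t\ge0}$ is jointly
$(\delta,T)$-connected for some $\delta,T>0$.
\end{theorem}

\subsubsection{Signed Networks}

For $s\ge0$ and $T>0$, define the algebraic connectivity of a window by
\begin{equation}\label{lambda}
\lambda(s,T)=\min_{v\perp\one,\ \|v\|=1}\ \int_s^{s+T}v\T L(t)v\,dt .
\end{equation}

\begin{theorem}\label{thm4}
Allow weights of either sign, and suppose that $L(t)$ is positive semi-definite
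for almost all $t$. Then exponential consensus of (\ref{sys}) and $\ast$-bounded
robust consensus of (\ref{noisy}) are each equivalent to the condition
\begin{equation}\label{spectral}
\inf_{s\ge0}\lambda(s,T)>0\quad\text{for some }T>0.
\end{equation}
This condition implies joint $(\delta,T)$-connectivity for some $\delta,T>0$,
but the converse fails.
\end{theorem}

Theorem 4 of the December 2015 version of \cite{AST} asserts that joint
connectivity remains sufficient in this setting. Theorem \ref{thm4} corrects
that assertion.

\subsection{Some Remarks}

The criterion that relates exponential stability to the integral of a positive
semi-definite coefficient matrix is classical \cite{Anderson,MN}. Our
contribution is the proof given in Lemma \ref{lem1}, which replaces the result
that \cite{AST} imports from \cite{Anderson}. We also need neither the incidence
factorization nor the compactness argument of \cite{AST}.

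The closest elementary argument known to us is the energy proof of sufficiency
in \cite{NA}, reproduced next to Anderson's in \cite[Section 3.1]{JALG}. It
splits a trajectory into its initial value and a drift, bounds the drift by the
output, absorbs that bound, and passes to the dissipated energy by the
Cauchy--Schwarz inequality. Here the single estimate (\ref{key}) does all this
work. Unlike Moreau's proof of sufficiency \cite{Moreau}, ours needs no maximum
principle and no induction on the set of nodes reached.

The ingredients are old. Shifting a generator and expanding in a series is the
uniformization method for Markov chains \cite{Jensen}. It is commonly used to
bound the \emph{entries} of a transition matrix from \emph{below}; see
\cite[Appendix A]{Sontag} for a recent instance. We use it to bound the
\emph{operator norm} from \emph{above}, and we have not found this argument in
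the literature. Lemma \ref{lem2} consists of the usual path and cut estimates for
algebraic connectivity; compare \cite{Mohar}.

The simplicity has a price. Our explicit rate is exponentially small in
$NA^\ast T$, while energy methods give polynomial dependence (see \cite{CMP}).
The theorems of \cite{AST} specify no rate, so their strength is unaffected.
Also, our proof uses symmetry, whereas \cite{Moreau} covers directed graphs.

\section{Proofs of Statements}

\subsection{Proof of Theorem \ref{thm1}}

The disagreement $y=x-x_{\rm ave}\one$ lies in $U=\one^\perp$ and solves
$\dot y=-L(t)y$. From now on we regard $L(t)$ and the transition matrix
$\Phi(t,s)$ as operators on $U$. Put $c=NA^\ast$. Since
$\sum_{i<j}(v_i-v_j)^2=N\|v\|^2$ on $U$, identity (\ref{form}) gives
\begin{equation}\label{psd}
0\le L(t)\le cI\quad\text{for almost all }t.
\end{equation}
The first lemma uses only the symmetry of $L(t)$ and (\ref{psd}).

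\begin{lemma}\label{lem1}
Let $s\ge0$, $T>0$ and $\lambda=\lambda(s,T)$. Then
\[
1-\lambda\ \le\ \|\Phi(s+T,s)\|\ \le\ 1-e^{-cT}\lambda .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $B(t)=cI-L(t)$, so that $0\le B(t)\le cI$. The
transition matrix of $\dot z=B(t)z$ is $e^{c(t-s)}\Phi(t,s)$. Picard iteration
expresses it as the Peano--Baker series
\[
e^{cT}\Phi(s+T,s)=I+\int_s^{s+T}\!B(t)\,dt+
\sum_{k\ge2}\ \int_{s\le t_1\le\dots\le t_k\le s+T}
B(t_k)\cdots B(t_1)\,dt_1\cdots dt_k .
\]
The term of order $k$ has norm at most $(cT)^k/k!$, because the domain of
integration has volume $T^k/k!$. The term of order one is positive semi-definite
with largest eigenvalue $cT-\lambda$, so its norm is $cT-\lambda$. Hence
\begin{equation}\label{key}
e^{cT}\|\Phi(s+T,s)\|\le1+(cT-\lambda)+\sum_{k\ge2}\frac{(cT)^k}{k!}
=e^{cT}-\lambda .
\end{equation}

\emph{Lower bound.} Let $v$ attain the minimum in (\ref{lambda}), and let
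$y(t)=\Phi(t,s)v$. Completing the square,
\begin{equation}\label{square}
\frac{d}{dt}\|y-2v\|^2=2v\T Lv-2(y-v)\T L(y-v)\le2v\T Lv .
\end{equation}
Thus $\|y(s+T)-2v\|^2\le1+2\lambda\le(1+\lambda)^2$, and so
$\|y(s+T)\|\ge2-(1+\lambda)=1-\lambda$.
\end{proof}

The second lemma translates between $\lambda$ and the graph.

\begin{lemma}\label{lem2}
Fix $s\ge0$ and $\delta,T>0$. Let $m_{ij}=\int_s^{s+T}a_{ij}(t)\,dt$, and let
$\Gamma$ be the graph on $\mathbf V$ whose edges are the pairs with
$m_{ij}\ge\delta$.
\begin{itemize}
\item[(a)] If $\Gamma$ is connected and the weights are nonnegative, then
$\lambda(s,T)\ge\delta/N^3$.
\item[(b)] If $\Gamma$ is disconnected, then $\lambda(s,T)<N\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{form}), $\lambda(s,T)$ is the minimum of
$Q(v)=\sum_{i<j}m_{ij}(v_i-v_j)^2$ over unit vectors $v\in U$.

(a) Such a vector has an entry of modulus at least $N^{-1/2}$, and another entry
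of the opposite sign. A path in $\Gamma$ with fewer than $N$ edges joins these two
nodes. One of its edges has $|v_i-v_j|\ge N^{-3/2}$, so $Q(v)\ge\delta/N^3$.

(b) Take a component of $\Gamma$ with $k$ nodes, and let $v\in U$ be its
indicator vector minus $(k/N)\one$. Only the $k(N-k)$ pairs leaving the component
contribute to $Q(v)$, and each contributes less than $\delta$. Hence
$Q(v)<\delta k(N-k)=N\delta\|v\|^2$.
\end{proof}

\noindent\emph{Sufficiency.} Under joint $(\delta,T)$-connectivity, Lemmas
\ref{lem1} and \ref{lem2}(a) give
\begin{equation}\label{window}
\|\Phi(s+T,s)\|\le1-\varepsilon\le e^{-\varepsilon}\qquad(s\ge0).
\end{equation}
Lemma \ref{lem1} also gives $\|\Phi(t,s)\|\le1$ for all $t\ge s$. Cutting
$[t_0,t]$ into windows of length $T$ and a remainder, we obtain
\begin{equation}\label{decay}
\|\Phi(t,t_0)\|\le e^{-\varepsilon\lfloor(t-t_0)/T\rfloor}
\le e^{\varepsilon}e^{-\varepsilon(t-t_0)/T}.
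\end{equation}
This gives exponential consensus with the stated constants.

\medskip
\noindent\emph{Necessity.} Definition \ref{def-exp} gives
$\|\Phi(s+T,s)\|\le\sqrt N\beta e^{-\alpha T}$. Choose $T$ so that the right side
is at most $1/2$. By Lemma \ref{lem1}, $\lambda(s,T)\ge1/2$ for every $s\ge0$. By
Lemma \ref{lem2}(b), the graph is jointly $(\frac1{2N},T)$-connected. Theorem
\ref{thm1} is proved.

\subsection{Proof of Theorem \ref{thm2}}

Transposes of operators are taken on $U$. For the outputs
$\sqrt{a_{ij}}\,(x_j-x_i)$, $i<j$, the observability Gramian is, by (\ref{form}),
\[
W(s)=\int_s^{s+T}\Phi(t,s)\T L(t)\Phi(t,s)\,dt
=\tfrac12\big(I-\Phi(s+T,s)\T\Phi(s+T,s)\big).
\]
The second equality holds because
$\frac{d}{dt}\Phi\T\Phi=-2\Phi\T L\Phi$. By (\ref{window}),
$\frac\varepsilon2I\le W(s)\le\frac12I$. Since $\dot x(t)=-L(t)\Phi(t,s)y(s)$,
\[
x(s)-x_{\rm ave}\one=-W(s)^{-1}\int_s^{s+T}\Phi(t,s)\T\dot x(t)\,dt .
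\]
Finally, (\ref{sys}) expresses $\dot x(t)$ through the weights and the observed
differences.

\subsection{Proof of Theorem \ref{thm3}}

Let $P$ be the orthogonal projection onto $U$. If the entries of $x(t_0)$ are
equal, the disagreement $y=Px$ along (\ref{noisy}) is
\begin{equation}\label{duhamel}
y(t)=\int_{t_0}^t\Phi(t,\tau)Pw(\tau)\,d\tau .
\end{equation}

Suppose that the graph is jointly $(\delta,T)$-connected. The integral of
$\|w\|$ over an interval of length at most $\zeta$ is at most
$\sqrt{\zeta B_0}$. Cut $[t_0,t]$ at $t-\zeta,t-2\zeta,\dots$ and apply
(\ref{decay}). With $\alpha,\beta$ as in Theorem \ref{thm1}, this gives
$\|y(t)\|\le\beta\sqrt{\zeta B_0}/(1-e^{-\alpha\zeta})$.

Conversely, assume robust consensus and put $T=2\sqrt N\,C(1,1)$. Fix $s\ge0$,
and let $v$ attain the minimum $\lambda=\lambda(s,T)$ in (\ref{lambda}). For
$\tau\in[s,s+T]$, apply (\ref{square}) to the solution of $\dot y=-Ly$ that
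starts from $v$ at time $\tau$. Since $v\T Lv\ge0$, we get
$\|\Phi(s+T,\tau)v-2v\|\le1+\lambda$, and therefore
$v\T\Phi(s+T,\tau)v\ge1-\lambda$. Now take $x(0)=0$, with $w=v$ on $[s,s+T]$ and
$w=0$ elsewhere. This disturbance is admissible for $\zeta=B_0=1$, so
(\ref{duhamel}) yields
\[
T(1-\lambda)\le v\T y(s+T)\le\sqrt N\,C(1,1)=T/2 .
\]
Hence $\lambda(s,T)\ge1/2$ for every $s\ge0$, and Lemma \ref{lem2}(b) gives
joint $(\frac1{2N},T)$-connectivity.

\subsection{Proof of Theorem \ref{thm4}}

The proofs of Theorems \ref{thm1} and \ref{thm3} use the signs of the weights
only in Lemma \ref{lem2}(a) and in the inequality $L(t)\ge0$, which is now a
hypothesis. If (\ref{spectral}) holds, both sufficiency proofs apply with
$\varepsilon=e^{-cT}\inf_s\lambda(s,T)$. Both necessity proofs produce a $T$ with
$\inf_s\lambda(s,T)\ge1/2$. This proves the equivalences. By Lemma
\ref{lem2}(b), condition (\ref{spectral}) implies joint $(\delta,T)$-connectivity
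with $\delta=\inf_s\lambda(s,T)/N$.

To see that the converse fails, take $N=3$ and the constant weights
$a_{12}=a_{23}=2$, $a_{13}=-1$. The graph is jointly $(2,1)$-connected, and
\[
v\T Lv=2(v_1-v_2)^2+2(v_2-v_3)^2-(v_1-v_3)^2=(v_1-2v_2+v_3)^2\ge0 .
\]
This form vanishes at $v=(1,0,-1)\T\in U$. So $\lambda(s,T)=0$ for all $s$ and
$T$, and $v$ is an equilibrium at which the nodes disagree.

\section{Conclusions}

For undirected networks with bounded nonnegative weights, the theorem of
Anderson, Shi and Trumpf follows from the estimate
$1-\lambda\le\|\Phi\|\le1-e^{-cT}\lambda$ on a single window, together with one
path and one cut in the integrated graph. The same estimate and its proof give
state reconstruction and robust consensus. They also cover bounded signed weights
with a positive semi-definite Laplacian, once joint connectivity is replaced by
the spectral condition (\ref{spectral}).

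\end{document}
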